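\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist{nosep,leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ind}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{\textbf{Polylogarithmic-Competitive Online Partitioning\\ with Submodular and Cut Costs\\ under Augmented Hard Capacities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Lost prefix reuse is a submodular function of a cache's storage decisions. With
priced memory and a known trace, one minimum cut optimizes it. We study such
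objectives when requests arrive online, moving an item has unit cost, and every
store has a hard capacity. We prove two bounds for randomized policies against an
oblivious adversary, relative to the best dynamic offline schedule. For $n$
unit-size items on two stores and arbitrary nonnegative submodular requests,
capacities enlarged by a factor $1+\varepsilon$ suffice for competitive ratio
$O_\varepsilon(\log^9 n)$. For up to $n$ equal stores and graph or hypergraph cut
requests, a factor $2+\varepsilon$ suffices for ratio $O_\varepsilon(\log^8 n)$.
In particular, online bisection and dynamic balanced graph partitioning have
polylogarithmic ratios on arbitrary request sequences at these augmentations. The
previous ratios known to us are at least linear in the store size. The main tool
maintains Lipschitz functions on a randomly evolving cut metric with little total
movement. The results are existence theorems and carry no running-time bound.
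\end{abstract}

\section{Introduction}
A cached block of a language-model prompt is useful only together with all blocks
before it. Gupta \cite{gupta} expresses this requirement through prefix
certificates and shows that the best static timeouts for a recorded trace form a
maximum-weight closure. That work leaves aside two features of a running system:
the future is unknown, and memory has a hard limit.

Capacities change the nature of the problem. Suppose that $n$ blocks must be
divided between two stores of size $n/2$, and a request pays whenever its blocks
are separated. Assigning half of every block to each store meets both capacities
and has fractional cost zero. Threshold rounding, which is exact for minimum cuts,
then puts all blocks on one store. The usual convex relaxation therefore says
nothing about where the blocks should go. When every request names two blocks,
this is the online bisection problem.

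We consider three questions. Can a policy be competitive under hard capacities for
every submodular objective? Can it handle many stores? What should it maintain in
place of a fractional placement? The contributions are:
\begin{enumerate}
\item A randomized $O_\varepsilon(\log^9n)$-competitive policy for arbitrary
nonnegative submodular requests on two stores, with capacities enlarged by
$1+\varepsilon$ (Theorem~\ref{thm:two}).
\item A randomized $O_\varepsilon(\log^8n)$-competitive policy for hypergraph cut
requests on up to $n$ equal stores, with capacities enlarged by $2+\varepsilon$
(Theorem~\ref{thm:many}). These two theorems cover online bisection and dynamic
balanced graph partitioning (Corollary~\ref{cor:graph}).
\item A tracking theorem for the metric given by the conditional probability that
the offline optimum separates two items (Theorem~\ref{thm:track}). It yields
slowly moving functions that keep close items together and spread distant items
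apart (Lemma~\ref{lem:fields}).
\end{enumerate}
The enlarged capacities hold at every request with probability one. The exponents
are not claimed to be optimal. In the first setting the ratio must grow at least
logarithmically, and randomization is necessary (Proposition~\ref{prop:lower}).

\section{Relation to prior work}
\paragraph{Prefix retention.}
The closure formulation of \cite{gupta} is our starting point. Competitive bounds
for one cache with dependencies and unit fetch costs appear in \cite{dallot,wu}.
Our requests need not be monotone, and several stores can be full at once.

\paragraph{The closest online problems.}
Avin et al.\ \cite{avin} introduced dynamic balanced graph partitioning. For stores
of size $k$ they obtain a deterministic ratio $O_\varepsilon(k\log k)$ with
augmentation $2+\varepsilon$, and a deterministic lower bound $\Omega(k)$.
Rajaraman and Wasim \cite{rw} obtain $O_\varepsilon(n\log k)$ with augmentation
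$1+\varepsilon$. Without augmentation, Bienkowski and Schmid \cite{bs} give a
randomized ratio $\widetilde O(n^{23/12})$ for bisection. Polylogarithmic ratios
are known for restricted inputs, such as sequences that some fixed partition
serves at no cost \cite{hnrs} and requests along a fixed ring \cite{rsz}. To our
knowledge, no ratio sublinear in $k$ was known for general sequences at these
augmentations. For many stores, our bound improves on \cite{avin} once $k$ exceeds
a fixed power of $\log n$.

\paragraph{Chasing problems.}
Without capacities, the Lov\'asz extension \cite{lovasz} turns submodular requests
into convex ones, and convex function chasing gives ratio $O(n)$ \cite{sellke}.
For general convex requests linear dependence is unavoidable \cite{christianson}.
Logarithmic bounds are known for fractional packing and covering constraints with
slack \cite{bbls}, and for approximate monotone submodular maximization
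\cite{bnw}. These methods maintain fractional marginals, which carry no
information in the example above.

\paragraph{Borrowed ideas.}
We follow \cite{kserver} in conditioning on a hidden offline solution, separating
new information from that solution's movement, and concluding by minimax and
compactness. Matrix entropy is an established potential in graph partitioning
\cite{ak,osvv}. Conditioning to reduce correlations before rounding under a
cardinality constraint comes from \cite{brs,rt}. Lemma~\ref{lem:sums} adapts
Razborov's random-function argument for submodular complexity measures
\cite{razborov}. The map in Lemma~\ref{lem:gaps} is one-dimensional convex
clustering \cite{hocking}, and Lemma~\ref{lem:fields} uses the classical
Rademacher--Menshov dyadic argument.

\section{Placement model and reduction to short traces}\label{sec:model}
Let $V$ be a set of $n\ge2$ items. There are $q$ stores with integer capacities
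$k_0,\dots,k_{q-1}$ of total at least $n$. A \emph{placement} is a map
$x:V\to\{0,\dots,q-1\}$, and $\dist$ is Hamming distance. A placement is
$c$-\emph{feasible} if each store $i$ holds at most $ck_i$ items, and
\emph{feasible} if this holds with $c=1$.

A request $f_t$ maps placements to $[0,\infty]$ and is finite on some feasible
placement. The policy sees $f_t$, chooses $x_t$, and pays
$\dist(x_{t-1},x_t)+f_t(x_t)$. The trace $f_1,f_2,\dots$ is finite and does not
depend on the policy's random choices. Let $\OPT$ be the least cost of a sequence
of feasible placements from the same feasible start. A policy is
$K$-\emph{competitive with augmentation} $c$ if it is always $c$-feasible and its
expected cost on every trace is at most $K(\OPT+n)$.

We use two request classes. For $q=2$, a \emph{submodular request} satisfies
$f(x\vee x')+f(x\wedge x')\le f(x)+f(x')$. For any $q$, a \emph{cut request} is
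\[
 f(x)=\sum_{G\subseteq V}w_G\,\ind\{x\text{ is not constant on }G\},
 \qquad 0\le w_G<\infty .
\]
For a prompt $(b_1,\dots,b_L)$, the certificate loss
$\sum_d w_d\bigl(1-\prod_{j\le d}x(b_j)\bigr)$ with $w_d\ge0$ is submodular. It
remains so after adding storage rent and hard prerequisites. If blocks are sharded
and a prefix is usable only when one store holds all of it, the loss is the cut
request with groups $\{b_1,\dots,b_d\}$.

\subsection{Attempts}
A trace is \emph{short} if some feasible path, with any start, serves it at cost at
most $n$. An \emph{attempt with budget} $B$ is an online procedure that chooses its
own start. It either serves each request from a $c$-feasible placement or gives up,
and it never spends more than $Bn$.

\begin{lemma}[Restarts]\label{lem:restart}
Fix a request class. Suppose that for every finitely supported distribution on
short traces, some randomized attempt with budget $B$ finishes with probability at
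least $p_0$. Then some policy is $(1+(B+2)/p_0)$-competitive with augmentation $c$.
\end{lemma}
\begin{proof}
On a finite family of short traces there are finitely many deterministic attempts.
By the minimax theorem, one randomized attempt finishes each trace of the family
with probability at least $p_0$. Describe an attempt by a distribution on its legal
actions at each finite history. These descriptions form a compact product of
simplices, and the success probability on a fixed trace is continuous. Hence one
attempt has success probability at least $p_0$ on every short trace.

Run independent copies of it in succession. When a copy gives up, serve that
request from a cheapest feasible placement and start the next copy on the following
request. These exceptional service costs total at most $\OPT$. Apart from them,
each copy accounts for cost at most $(B+2)n$.

Scan an optimal path, closing a block as soon as its cost within the block exceeds
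$n$. There are at most $1+\OPT/n$ blocks, and each is short without its last
request. A copy started in a block reaches that last request with probability at
least $p_0$. Thus at most $1/p_0$ copies start in a block in expectation.
\end{proof}

\subsection{The hidden path and its clock}
Fix a finitely supported distribution on short traces, padded with zero requests to
a common length. Attach to each trace a feasible path $x_0,x_1,\dots$ of cost at
most $n$. From now on $x_t$ denotes this \emph{hidden path}. Let $(\F_t)$ be any
filtration on this finite probability space for which $f_t$ is $\F_t$-measurable.

For cut requests put $U=V$. For submodular requests, $U$ also contains $n$ dummy
items permanently on store $0$ and one permanently on store $1$. Dummies do not
count toward capacities. Put
\[
 N=|U|,\quad \ell=\log N,\quad J=\lceil3\log_2N\rceil,\quad \delta=2^{-J},\quad
 \kappa=\frac1{48(J+1)\ell}.
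\]
Throughout, $n$ is sufficiently large and $C$ denotes an absolute constant that may
change from line to line.

The law of a placement $x$ defines a pseudometric $\rho(u,v)=\Pr[x(u)\ne x(v)]$.
For $q=2$ it also defines the mean $m=\E x$. We write $\rho_t,m_t$ for the law of
$x_t$ given $\F_t$. A vector $e\in\R^U$ is $L$-\emph{Lipschitz up to} $\Delta$ if
$|e_u-e_v|\le L\rho(u,v)+\Delta$ for all $u,v$. In that case
\begin{equation}\label{eq:envelope}
 u\mapsto\min_v\{e_v+L\rho(u,v)\}
 \quad\text{is $L$-Lipschitz and lies between $e-\Delta$ and $e$.}
\end{equation}

Time $0$ is a \emph{tick}. The next tick is the first time at which some
$\rho_t(u,v)$ differs by more than $\delta$ from its value at the previous tick.
When dummies are present, $m_t(u)$ is the distance from $u$ to a dummy on store
$0$, so it too stays within $\delta$ between ticks. Let $T$ be the least power of
two that is at least $50nN^2/\delta^2$. Then $\log T=O(\ell)$.

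\begin{lemma}[Few ticks]\label{lem:ticks}
With probability at least $0.9$ there are at most $T$ ticks after time $0$.
\end{lemma}
\begin{proof}
Fix $u,v$ and let $\phi(\rho)=\rho(1-\rho)$. Let $t'\le t$ be consecutive ticks,
both capped at the end of the trace, and put
$\rho^-=\Pr[x_{t'}(u)\ne x_{t'}(v)\mid\F_t]$. Since
$\E[\rho^-\mid\F_{t'}]=\rho_{t'}$, we have
$\E(\rho^--\rho_{t'})^2=\E[\phi(\rho_{t'})-\phi(\rho^-)]$. Also
$\E|\rho_t-\rho^-|\le\E\dist(x_{t'},x_t)$. Therefore
\[
 \E(\rho_t-\rho_{t'})^2\le2\E[\phi(\rho_{t'})-\phi(\rho_t)]+4\E\dist(x_{t'},x_t).
\]
The sum over ticks is at most $5n$. Every tick after time $0$ contributes more than
$\delta^2$ for some pair, so the expected number of them is at most
$5nN^2/\delta^2$. Apply Markov's inequality.
\end{proof}

\section{Tracking the separation metric}\label{sec:track}
In this section $t=0,\dots,T$ numbers the ticks, capped at the end of the trace.
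Thus $X=(x_0,\dots,x_T)$ moves at most $n$ items in total. Its conditional laws
$\mu_t$ given $\F_t$ form a martingale.

The difficulty is that $\rho_t$ and $m_t$ can fluctuate far more than $X$ moves. We
penalize violations of the Lipschitz condition, and add entropies until the total
is concave in $\mu_t$. New information then cannot increase it in expectation.

\subsection{A penalty with bounded degrees}
There are two modes. In \emph{mean mode}, $q=2$ and we keep $z-m$ Lipschitz. We set
$A_a=0$ in this mode. In \emph{field mode}, we read $m$ as $0$ and keep $z$
Lipschitz and near a given anchor $a\in\R^U$. For a fixed tolerance $\Delta>0$ we
then set $A_a(z)=2\sum_u(|z_u-a_u|-\Delta)_+$.

For $1\le j\le J$ define
\[
 \eta=\frac\kappa{2J},\quad L_j=\frac\kappa2+j\eta,\quad r_j=\eta2^{-j},\quad
 \sigma_j=4\cdot2^{-j},\quad
 b^j_{uv}=\frac{(e_u-e_v-L_j\rho(u,v))_+}{r_j}.
\]
The penalty and its regularization are
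\begin{equation}\label{eq:phi}
 P(e,\rho)=\sum_{j,u,v}\frac{r_j\,(b^j_{uv})^{J+1}}{J+1},\qquad
 \Phi(y,a;m,\rho)=\min_z\bigl\{\|y-z\|_1+P(z-m,\rho)+A_a(z)\bigr\}.
\end{equation}
The function $P$ is twice continuously differentiable. The minimum is attained and
is continuous in all arguments. Call a nonnegative matrix $\omega$
$\sigma$-\emph{local} if its row and column sums are at most $14$ and
$\omega_{uv}=0$ whenever $\rho(u,v)>\sigma$.

\begin{lemma}[Bounded degrees]\label{lem:degree}
Let $z$ attain the minimum in \eqref{eq:phi}, and put $e=z-m$. Then
$|\partial P/\partial e_u|\le3$ for every $u$. For each $j$, the matrix
$\pi^j_{uv}=(b^j_{uv})^J$ has row and column sums at most $6$, and
$\omega^j_{uv}=(b^j_{uv})^{J-1}$ is $\sigma_j$-local. Moreover, $e$ is
$\kappa$-Lipschitz up to $\delta$.
\end{lemma}
\begin{proof}
The other two terms in \eqref{eq:phi} are together $3$-Lipschitz in each
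coordinate, which bounds the partial derivatives. Let $O_j(u)$ and $I_j(u)$ be the
row and column sums of $\pi^j$ at $u$. Put $S_j=\sum_{i\le j}(O_i-I_i)$, so that
$S_0=0$ and $S_J(u)=\partial P/\partial e_u$.

Suppose $\pi^{j'}_{cu}>0$ and $i\le j'$. Then $e_c-e_u>L_i\rho(c,u)\ge0$. The
triangle inequality gives $b^i_{cv}\ge b^i_{uv}$ and $b^i_{vc}\le b^i_{vu}$ for
every $v$. Hence
\begin{equation}\label{eq:upstream}
 e_c>e_u,\qquad O_i(c)\ge O_i(u),\qquad I_i(c)\le I_i(u).
\end{equation}
Among the maximizers of $S_j$, choose $u$ with the largest $e_u$. By
\eqref{eq:upstream}, $I_{j'}(u)=0$ for all $j'\ge j$, so $S_j(u)\le S_J(u)\le3$.
Replacing $e$ by $-e$ exchanges rows and columns and gives $S_j\ge-3$. Thus
$|O_j-I_j|\le6$ everywhere. Now choose a maximizer $u$ of $O_j$ with the largest
$e_u$. Again $I_j(u)=0$, so $O_j(u)\le6$. Columns are symmetric.

It follows that $b^j_{uv}\le6^{1/J}\le2$. For $j=J$ this is the Lipschitz claim. If
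$b^j_{uv}>0$ and $j\ge2$, then
$L_j\rho(u,v)<e_u-e_v\le L_{j-1}\rho(u,v)+2r_{j-1}$, so $\rho(u,v)<\sigma_j$. For
$j=1$ this holds because $\sigma_1=2$. Finally,
$b^{J-1}\le2b^J+2^{1-J}\le2b^J+2/N$ for $b\ge0$, which bounds the sums of
$\omega^j$ by $14$.
\end{proof}

\subsection{Two entropies}
Dots denote derivatives along a line segment of probability laws, at an interior
point. An \emph{upper support} of a function at that point is a twice
differentiable function that is at least as large nearby and equal at the point.

We first encode the whole path in a matrix. Let $\chi_t(u)\in\R^q$ be the unit
vector of the store $x_t(u)$. Set $\chi_{-1}=0$ and $\chi_t=\chi_T$ for $t>T$. Let
$\mathcal I$ be the dyadic intervals of $\{0,\dots,2T-1\}$. The matrix $W(X)$ has
$d=N|\mathcal I|$ rows, and row $(u,I)$ is
$\sum_{t\in I}(\chi_t(u)-\chi_{t-1}(u))$.

Each set $\{0,\dots,t\}$ is a disjoint union of $O(\ell)$ dyadic intervals. Let
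$g_{t,u}\in\R^d$ indicate the corresponding rows of item $u$. Then
$W^\top g_{t,u}=\chi_t(u)$. For fixed $t$ the vectors $g_{t,u}$ are orthogonal, with
a common squared norm $O(\ell)$. For a law $\mu$ on paths with at most $n$ moves,
define
\[
 \Sigma(\mu)=\E_\mu WW^\top,\qquad H(\mu)=-\tr\bigl[\Sigma\log(d\,\Sigma)\bigr].
\]
If $\rho$ is the metric of $x_t$ under $\mu$, then
\begin{equation}\label{eq:gram}
 (g_{t,u}-g_{t,v})^\top\Sigma\,(g_{t,u}-g_{t,v})=2\rho(u,v).
\end{equation}

\begin{lemma}[Matrix entropy controls distances]\label{lem:matrix}
We have $-C\ell^2n\le H\le1$. For every $t$ and every matrix $\omega$ that is
$\sigma$-local for the metric $\rho$ of $x_t$,
\[
 \sum_{u,v}\omega_{uv}\,\dot\rho(u,v)^2\le C\ell\sigma\,(-\ddot H).
\]
\end{lemma}
\begin{proof}
A row $(u,I)$ has squared norm at most $2$. It vanishes unless $I$ contains $0$ or
a move of $u$. Thus $\tr\Sigma=O(\ell n)$. Each eigenvalue $\lambda$ contributes at
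most $1/d$ and at least $-\lambda\log(d\tr\Sigma)$ to $H$. This gives the range.

On an open segment the range of $\Sigma$ is constant and contains the range of
$Z=\dot\Sigma$. Work in an eigenbasis of $\Sigma$. The divided-difference formula
for derivatives of matrix functions \cite[Chapter~V]{bhatia} gives
\[
 -\ddot H=\sum_{\lambda_i,\lambda_j>0}Z_{ij}^2\,
 \frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j}
 \ge\sum_{\lambda_i,\lambda_j>0}\frac{2Z_{ij}^2}{\lambda_i+\lambda_j}
 \ge2\tr(MZ)-\tr(M^2\Sigma)
\]
for every symmetric $M$. The quotient is read as $1/\lambda_i$ when
$\lambda_i=\lambda_j$. The first inequality compares the logarithmic and
arithmetic means, and the second completes the square in each entry.

The weighted Laplacian of $\omega$ has norm at most $56$. Hence there is
$\Lambda=O(\ell)$ such that the matrix $B$ with rows
$\sqrt{\omega_{uv}/\Lambda}\,(g_{t,u}-g_{t,v})^\top$ has norm at most one. Take
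$M=B^\top DB$, where $D$ is diagonal with entries $\dot\rho(u,v)/\sigma$. Then
$M^2\preceq B^\top D^2B$. By \eqref{eq:gram} and locality,
\[
 -\ddot H\ge\sum_{u,v}\frac{\omega_{uv}}\Lambda
 \Bigl(\frac{4\dot\rho(u,v)^2}\sigma-\frac{2\rho(u,v)\dot\rho(u,v)^2}{\sigma^2}\Bigr)
 \ge\frac2{\Lambda\sigma}\sum_{u,v}\omega_{uv}\dot\rho(u,v)^2.\qedhere
\]
\end{proof}

The second entropy is needed only in mean mode. For a law on $\{0,1\}^U$ and a scale
$\sigma>0$, put $p_{uc}=\Pr[x(u)=1,\,x(c)=0]$ and
\[
 \bar\sigma=\sigma(1+\log2N),\qquad \varphi(p)=\bar\sigma\log(1+p/\bar\sigma),\qquad
 \psi_{uc}=\varphi(p_{uc})+\varphi(p_{cu}).
\]
With the minimum taken over doubly stochastic matrices, define
\[
 \Psi_\sigma=\min_K\sum_{u,c}K_{uc}\,(\psi_{uc}+\sigma\log K_{uc}).
\]

\begin{lemma}[Transport entropy controls means]\label{lem:transport}
We have $-\sigma N\ell\le\Psi_\sigma\le0$. For jointly distributed $x,x'$, the
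values of $\Psi_\sigma$ at their laws differ by at most $2\E\dist(x,x')$. At each
interior point of a segment, $\Psi_\sigma$ has an upper support with second
derivative $-\Gamma\le0$ such that, for every $\sigma$-local $\omega$,
\[
 \sum_{u,v}\omega_{uv}(\dot m_u-\dot m_v)^2\le C\ell\sigma\,\Gamma.
\]
\end{lemma}
\begin{proof}
The identity matrix gives the upper bound, and $\psi\ge0$ gives the lower bound.
Changing one of the bits $x(u),x(c)$ changes exactly one of the two events defining
$p_{uc}$ and $p_{cu}$. Since $\varphi$ is $1$-Lipschitz,
$|\psi_{uc}-\psi_{vc}|\le\rho(u,v)$. For the same reason, replacing $x$ by $x'$
changes $\psi_{uc}$ by at most $\Pr[x(u)\ne x'(u)]+\Pr[x(c)\ne x'(c)]$. Double
stochasticity gives the second claim.

The minimizer $K$ is unique, hence symmetric. Its entries are positive, and the
Lagrange conditions give $K_{uc}=\alpha_u\beta_c\exp(-\psi_{uc}/\sigma)$. Thus
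$K_{uc}^2=K_{uu}K_{cc}\exp(-2\psi_{uc}/\sigma)$, so
$K_{uc}\le\exp(-\psi_{uc}/\sigma)$. Row $u$ therefore gives mass at least $1/2$ to
$G_u=\{c:\psi_{uc}\le\sigma\log2N\}$. If $\rho(u,v)\le\sigma$, normalizing the two
rows gives $K_{vc}\ge\exp(-2)K_{uc}$ for all $c$. In addition,
$\psi_{uc},\psi_{vc}\le\bar\sigma$ for $c\in G_u$.

Freezing $K$ gives an upper support with $\Gamma=\sum_u\Gamma_u$, where
$\Gamma_u=\sum_cK_{uc}(-\ddot\psi_{uc})$ has nonnegative terms. If
$\varphi(p)\le\bar\sigma$, then $-\varphi''(p)\ge\exp(-2)/\bar\sigma$. Since
$p_{uc}-p_{cu}=m_u-m_c$, we obtain
$(\dot m_u-\dot m_c)^2\le C\bar\sigma(-\ddot\psi_{uc})$ whenever
$\psi_{uc}\le\bar\sigma$. Consequently, if $\rho(u,v)\le\sigma$,
\[
 (\dot m_u-\dot m_v)^2\le4\sum_{c\in G_u}K_{uc}
 \bigl[(\dot m_u-\dot m_c)^2+(\dot m_v-\dot m_c)^2\bigr]
 \le C\bar\sigma(\Gamma_u+\Gamma_v).
\]
Multiply by $\omega_{uv}$ and sum.
\end{proof}

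\subsection{Movement of the tracker}
In field mode, let $(a_t)$ be any adapted sequence of anchors, with $a_{-1}=0$. In
either mode start from $y_{-1}=m_0$. Let $y_t$ be the minimizer of least Euclidean
norm in $\Phi(y_{t-1},a_t;m_t,\rho_t)$.

\begin{theorem}[Lazy tracking]\label{thm:track}
At every tick, $y_t-m_t$ is $\kappa$-Lipschitz up to $\delta$, and
\[
 \E\sum_{t=0}^T\|y_t-y_{t-1}\|_1\le
 \begin{cases}
 C\ell^6n&\text{in mean mode},\\[2pt]
 C\ell^4n+2\,\E\sum_{t=0}^T\|a_t-a_{t-1}\|_1&\text{in field mode}.
 \end{cases}
\]
In field mode, if $\bar a$ is $\kappa/2$-Lipschitz for $\rho_t$ and
$\|\bar a-a_t\|_\infty\le\Delta$, then $\|y_t-\bar a\|_\infty\le2\Delta$.
\end{theorem}
\begin{proof}
The first claim is part of Lemma~\ref{lem:degree}. For the last, let $z$ be $y_t$
clipped coordinatewise to $[\bar a-2\Delta,\bar a+2\Delta]$. Then
$z_u-z_v\le\max\{y_t(u)-y_t(v),\,\bar a_u-\bar a_v\}$, so no term of $P$ increases.
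The anchor term falls by $2\|z-y_t\|_1$, while the distance term rises by at most
$\|z-y_t\|_1$. Minimality forces $z=y_t$.

For the movement bound, define
\[
 \Omega_t(y,a,\mu)=\Phi(y,a;m,\rho)+\alpha\sum_{j=1}^J\Psi_{\sigma_j}+\beta H(\mu),
\]
where $m$, $\rho$ and $\Psi$ refer to the law of $x_t$ under $\mu$. The middle term
is omitted in field mode.

\emph{Concavity in $\mu$.} Freezing the minimizer $z$ gives an upper support of
$\Phi$. Its second derivative is
\[
 \sum_j\frac J{r_j}\sum_{u,v}\omega^j_{uv}
 \bigl(\dot m_u-\dot m_v+L_j\dot\rho(u,v)\bigr)^2
 \le\frac{8J}\eta\sum_j\frac1{\sigma_j}\sum_{u,v}\omega^j_{uv}
 \bigl[(\dot m_u-\dot m_v)^2+\kappa^2\dot\rho(u,v)^2\bigr].
\]
Choose
\[
 \alpha=CJ\ell/\eta=O(\ell^5),\qquad \beta=CJ^2\ell\kappa^2/\eta=O(\ell^2).
\]
By Lemmas~\ref{lem:degree}--\ref{lem:transport}, $\Omega_t$ then has an upper
support with nonpositive second derivative at each interior point of each segment.
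A continuous function with this property is concave. Otherwise, after subtracting
an affine function and a small convex quadratic, it would have an interior local
minimum, where every upper support has positive second derivative.

\emph{Movement of the hidden path.} Fix $\mu$ and interpolate linearly from the law
of $x_{t-1}$ to that of $x_t$. Let $d_u=\Pr_\mu[x_{t-1}(u)\ne x_t(u)]$. Then
$|\dot m_u|\le d_u$ and $|\dot\rho(u,v)|\le d_u+d_v$. By Lemma~\ref{lem:degree}, the
upper support of $\Phi$ has derivative at most $(3+12J\kappa)\sum_ud_u$ at every
point. Together with Lemma~\ref{lem:transport}, this yields
\[
 \Omega_t(y,a,\mu)-\Omega_{t-1}(y,a,\mu)\le(4+2\alpha J)\,\E_\mu\dist(x_{t-1},x_t),
\]
with $\alpha$ replaced by zero in field mode.

\emph{Summation.} Pass from one tick to the next in four steps. Replacing
$\mu_{t-1}$ by $\mu_t$ does not increase $\Omega_{t-1}$ in expectation, by
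concavity. Advancing its index costs the amount just bounded, which sums to at most
$(4+2\alpha J)n$ in expectation. Changing the anchor costs at most
$2\|a_t-a_{t-1}\|_1$. Replacing $y_{t-1}$ by the minimizer $y_t$ lowers $\Phi$ by at
least $\|y_t-y_{t-1}\|_1$. At $t=0$ only the last two steps occur.

Initially $\Phi=0$, and always $\Phi\ge0$. The term $\beta H$ ranges over an
interval of length $O(\ell^4n)$. The middle term ranges over one of length
$\alpha N\ell\sum_j\sigma_j=O(\ell^6n)$. Both bounds follow.
\end{proof}

\subsection{Slowly moving random fields}
A Lipschitz function keeps close items together. To respect capacities we also need
it to separate distant items. Put $h=\lceil\log_2(100N^2(T+1))\rceil=O(\ell)$.

\begin{lemma}[Stable Gaussian fields]\label{lem:fields}
Fix $\zeta\in(0,1)$. There are a scale $s=\Theta(\zeta\ell^{-3})$ and randomized
online processes $\xi^i_t,y^i_t\in\R^U$, $1\le i\le h$, with the following
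properties, where $w=s\zeta$.
\begin{enumerate}[label=(\alph*)]
\item Given the trace, the processes $\xi^i$ are independent, and
$\xi^i_t(u)-\xi^i_t(v)$ is a centered Gaussian of variance $2\rho_t(u,v)$.
\item Each $y^i_t$ is $\kappa$-Lipschitz up to $\delta$, and each process $y^i$ has
expected total movement $O(\ell^4n)$.
\item With probability at least $0.99$, $\|y^i_t-s\xi^i_t\|_\infty\le5w$ for all
$i,t$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $i$ draw an independent standard Gaussian vector $\gamma\in\R^d$. We omit
the index $i$. Put $\Sigma_t=\Sigma(\mu_t)$ and
$\xi_t(u)=\gamma^\top\Sigma_t^{1/2}g_{t,u}$. Equation~\eqref{eq:gram} gives (a).

Let $t'<t$. The range of $\Sigma_t$ lies in that of $\Sigma_{t'}$. Expand in the
eigenvectors of both matrices and use
$(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$ to get
\[
 \|\Sigma_t^{1/2}-\Sigma_{t'}^{1/2}\|_F^2\le
 \tr\bigl[\Sigma_t\log\Sigma_t-\Sigma_t\log\Sigma_{t'}-\Sigma_t+\Sigma_{t'}\bigr].
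\]
Since $(\Sigma_t)$ is a martingale, the right side has expectation
$\E[H(\mu_{t'})-H(\mu_t)]$. Split $\Sigma_t^{1/2}g_{t,u}-\Sigma_{t'}^{1/2}g_{t',u}$
into $(\Sigma_t^{1/2}-\Sigma_{t'}^{1/2})g_{t',u}$ and
$\Sigma_t^{1/2}(g_{t,u}-g_{t',u})$. Orthogonality of the vectors $g_{t',u}$ gives
\[
 \E\|\xi_t-\xi_{t'}\|_2^2\le C\ell\,\E[H(\mu_{t'})-H(\mu_t)]+4\E\dist(x_{t'},x_t).
\]
Sum over all dyadic steps $(t',t)=(p2^j,(p+1)2^j)$ in $[0,T]$. Each of the $O(\ell)$
step lengths contributes $O(\ell^3n)$, so the total is $O(\ell^4n)$.

Start with $\tilde\xi_0=\xi_0$, and reset $\tilde\xi(u)$ to $\xi_t(u)$ whenever the
two differ by more than $\zeta$. Each jump is a sum of $O(\ell)$ dyadic increments,
and different jumps of one coordinate use different steps. By Cauchy--Schwarz, the
squared jumps have expected sum $O(\ell^5n)$. Every jump exceeds $\zeta$ in size,
so $\tilde\xi$ has expected movement $O(\ell^5n/\zeta)$. Also $\E\|\xi_0\|_1\le N$.
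Apply Theorem~\ref{thm:track} in field mode, conditionally on $\gamma$, with
$a_t=s\tilde\xi_t$ and $\Delta=2w$. This gives (b).

By (a) and a union bound, there is an absolute constant $C_1$ such that, with
probability at least $0.99$, for all $i,t,u,v$,
\[
 |\xi^i_t(u)-\xi^i_t(v)|\le2\sqrt{C_1\ell\rho_t(u,v)}
 \le(C_1\ell/\zeta)\rho_t(u,v)+\zeta.
\]
Choose $s=\kappa\zeta/(2C_1\ell)$. Then $s\xi_t$ is $\kappa/2$-Lipschitz up to $w$.
By \eqref{eq:envelope}, some $\kappa/2$-Lipschitz $\bar a$ is within $w$ of
$s\xi_t$, and so within $2w$ of $a_t$. Theorem~\ref{thm:track} gives
$\|y_t-\bar a\|_\infty\le4w$, which proves (c).
\end{proof}

\section{Level sets and service cost}\label{sec:service}
A trace may contain arbitrarily many requests between ticks, so even the error
$\delta$ must be removed before rounding. Define
\[
 R(y)=\operatorname*{argmin}_z\Bigl\{\tfrac12\|z-y\|_2^2
 +N^{-2}\sum_{\{u,v\}}|z_u-z_v|\Bigr\}.
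\]

\begin{lemma}[Closing small gaps]\label{lem:gaps}
The map $R$ is nonexpansive in $\ell_1$. If $z=R(y)$, then
$\|z-y\|_\infty\le1/N$, and $z_u>z_v$ implies $y_u-y_v\ge z_u-z_v+2N^{-2}$.
\end{lemma}
\begin{proof}
Optimality gives $y_u-z_u=N^{-2}\sum_c\tau_{uc}$, where $\tau$ is antisymmetric and
$\tau_{uc}$ is a subgradient of $|\cdot|$ at $z_u-z_c$. This bounds
$\|z-y\|_\infty$. If $z_u>z_v$, then $\tau_{uc}\ge\tau_{vc}$ for every $c$, with
difference $1$ for $c=u$ and for $c=v$. This gives the gap inequality.

Let $z'=R(y')$ have multipliers $\tau'$, and let $S=\{u:z_u>z'_u\}$. For $u\in S$
and $c\notin S$ we have $\tau_{uc}\ge\tau'_{uc}$. Terms inside $S$ cancel, so
$\sum_S(z-z')\le\sum_S(y-y')\le\|(y-y')_+\|_1$. Exchange $y,y'$ and add.
\end{proof}

For the rest of this section let $f$ be a submodular request, viewed as a set
function. Put $f^\circ(S)=f(S\cap V)$ for $\emptyset\ne S\subsetneq U$, and
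$f^\circ(\emptyset)=f^\circ(U)=0$. Lowering these two values preserves
submodularity. The Lov\'asz extension is
\[
 F(y)=\int_\R f^\circ(\{u:y_u>\theta\})\,d\theta.
\]
For finite $f$, the function $F$ is nonnegative, convex and positively homogeneous
\cite{lovasz}. It is unchanged by adding constants, and
$F(y\vee y')+F(y\wedge y')\le F(y)+F(y')$. Because of the dummies, $F(x)=f(x)$ for
every placement $x$.

\begin{lemma}[Perturbing a sum of placements]\label{lem:sums}
Let $f$ be finite and let $x^1,\dots,x^p\in\{0,1\}^U$. Suppose
$\gamma:U\to[-\frac12,\frac12]$ depends on $u$ only through the pattern
$(x^1(u),\dots,x^p(u))$. Then $F(\sum_ix^i+\gamma)\le4\sum_iF(x^i)$.
\end{lemma}
\begin{proof}
Write $S_p=\sum_{i\le p}x^i$, and let $\beta_p$ assign an independent fair bit to
each pattern. We first show by induction that
\begin{equation}\label{eq:random}
 \E F(S_p+\beta_p)\le\sum_{i\le p}F(x^i).
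\end{equation}
For $p=0$ the argument of $F$ is constant. For the step, take independent copies
$\beta,\beta'$ of $\beta_{p-1}$ and put
\[
 y=S_{p-1}+\beta,\qquad y'=S_{p-1}+\beta'+2x^p-1.
\]
Then $y'\ge y$ where $x^p=1$, and $y'\le y$ elsewhere. Hence both $y\vee y'$ and
$(y\wedge y')+1$ have the law of $S_p+\beta_p$. Therefore
\[
 2\E F(S_p+\beta_p)\le\E F(y)+\E F(y')\le2\E F(S_{p-1}+\beta_{p-1})+2F(x^p).
\]

By translation and convexity, it suffices to prove the lemma for
$\{0,1\}$-valued $\gamma$. Let $\beta=\beta_p$. Let $\beta''$ equal $\beta$ where
$\gamma=1$ and $1-\beta$ elsewhere. Then
\[
 \gamma=(\beta\wedge\beta'')\vee\bigl((1-\beta)\wedge(1-\beta'')\bigr),
\]
and all four functions on the right have the law of $\beta_p$. Add $S_p$ to each.
Submodularity, nonnegativity and \eqref{eq:random} finish the proof.
\end{proof}

\begin{lemma}[Cost of level sets]\label{lem:level}
Let a random placement $x$ have mean $m$ and metric $\rho$. If $y-m$ is
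$2\kappa$-Lipschitz up to $5\delta$, then $F(R(y))\le4\E f(x)$ for every submodular
request $f$.
\end{lemma}
\begin{proof}
The finite submodular functions $\min_{x'}\{f(x')+M\dist(\cdot,x')\}$ increase to
$f$ as $M\to\infty$, so we may assume that $f$ is finite. By \eqref{eq:envelope},
there is a $2\kappa$-Lipschitz $e$ with $0\le y-m-e\le5\delta$.

Draw independent copies of $x$. For $0\le j\le J$, let $m^j$ be the average of the
first $2^j$ copies, and partition $U$ by their patterns. Call the sample
\emph{good} if, for every $j$, all cells of partition $j$ have diameter at most
$6\ell2^{-j}$. It fails to be good with probability at most
$(J+1)N^2\cdot N^{-6}\le\delta$.

Let $e^j$ take, on each cell, the value of $e$ at one representative. Let $e^{-1}$
be one value of $e$, viewed as a constant vector. Put $d^j=e^j-e^{j-1}$ for a good
sample and $d^j=0$ otherwise. The partitions are nested, so $d^j$ is constant on
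the cells of partition $j$, and
\[
 (J+1)\|d^j\|_\infty\le(J+1)\,24\kappa\ell\,2^{-j}=2^{-j}/2 .
\]
Lemma~\ref{lem:sums} and homogeneity give $\E F(m^j+(J+1)d^j)\le4\E f(x)$. Average
over $j$ and apply convexity. The vector $y^*=m+\E\sum_jd^j$ then satisfies
$F(y^*)\le4\E f(x)$.

The remainder $e-e^{-1}-\sum_jd^j$ has supremum norm at most $\delta$ for a good
sample, and at most $1$ otherwise. Thus any two coordinates of $y-y^*$ differ by at
most $9\delta\le2N^{-2}$. With $z=R(y)$, Lemma~\ref{lem:gaps} shows that $z_u>z_v$
implies $y^*_u-y^*_v\ge z_u-z_v$. Every nonempty proper level set of $z$ is
therefore a level set of $y^*$ for an interval of thresholds at least as long.
Hence $F(z)\le F(y^*)$.
\end{proof}

\section{Competitive policies under hard capacities}\label{sec:results}
Fix $\varepsilon\in(0,1]$ and put
\[
 \nu=\varepsilon^2/12,\qquad \zeta=\nu^{5/2}/64.
\]
Take $s$, $w=\Theta_\varepsilon(\ell^{-3})$ and the processes $\xi^i,y^i$ from
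Lemma~\ref{lem:fields}. All tracked vectors stay fixed between ticks. We assume $n$
is large enough that $1/N\le w\le\nu/2$ and $2\kappa+2\delta+1/N\le\nu$. For bounded
$n$ there are boundedly many placements. The deterministic $(2M-1)$-competitive
algorithm for $M$-state metrical task systems \cite{bls} covers that case.

Each attempt below gives up if there are more than $T$ ticks after time $0$. It
also gives up rather than exceed its budget or an enlarged capacity.

\subsection{Two stores and submodular requests}
\begin{theorem}[Submodular requests]\label{thm:two}
For every $\varepsilon\in(0,1]$ and all capacities with $k_0+k_1\ge n$, there is a
randomized policy for submodular requests on two stores that is
$O_\varepsilon(\log^9n)$-competitive with augmentation $1+\varepsilon$.
\end{theorem}
\begin{proof}
We construct the attempts required by Lemma~\ref{lem:restart}. At first an attempt
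may ask for bits of the hidden path, which we call hints. They are removed in
Step~5.

\emph{Step 1: hints.} At time $0$ and after each request, test whether the
conditional law of $x_t$ satisfies
\begin{equation}\label{eq:cov}
 \sum_{u,v\in V}\Cov(x_t(u),x_t(v))^2\le\nu^4n^2/32 .
\end{equation}
While it does not, ask for the bit $x_t(u)$ with the largest row sum in
\eqref{eq:cov}. Let $\F_t$ consist of the requests and hints through time $t$.

Consider the total conditional variance $\sum_{v\in V}m_v(1-m_v)$. It starts at no
more than $n/4$. New information does not raise it in expectation, and the hidden
movement raises it by at most $n$ in total expectation. A hint at $u$ lowers it in
expectation by
\[
 \sum_{v\in V}\frac{\Cov(x_t(u),x_t(v))^2}{m_u(1-m_u)}\ge\frac{\nu^4n}8 .
\]
So the expected number of hints is at most $10/\nu^4$. With probability at least
$0.9$ there are at most $100/\nu^4$.

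\emph{Step 2: candidate vectors.} Let $y^0$ be the tracker in mean mode. For
$1\le i\le h$, shift $y^0+y^i$ by a constant so that it averages to zero on the $n$
dummies of store $0$. Let $z^i$ be the image of the shifted vector under $R$. At
every tick,
\begin{equation}\label{eq:near}
 \|z^i-m\|_\infty\le2\kappa+2\delta+1/N\le\nu .
\end{equation}
At a tick, each $z^i$ moves in $\ell_1$ by at most four times the combined movement
of $y^0,\dots,y^h$. Let $D$ be that combined movement summed over all ticks. By
Theorem~\ref{thm:track} and Lemma~\ref{lem:fields}, $\E D=O(\ell^6n)$.

At every request, $y^0+y^i-m_t$ is $2\kappa$-Lipschitz up to $5\delta$ for the
current metric. By \eqref{eq:near}, thresholds in $(\nu,1-\nu)$ separate the two
kinds of dummies. Lemma~\ref{lem:level} therefore gives
\begin{equation}\label{eq:service}
 \int_\nu^{1-\nu}f_t(\{u\in V:z^i_u>\theta\})\,d\theta\le4\,\E[f_t(x_t)\mid\F_t].
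\end{equation}

Suppose first that $k_1<\varepsilon n/2$. Then $(1+\varepsilon)k_0\ge n$. Draw one
threshold uniformly from $[1-3\nu,1-2\nu]$, and always put on store $1$ the items
with $z^1_u$ above it. At a tick these items have $m_u\ge1-4\nu$, so there are at
most $k_1/(1-4\nu)\le(1+\varepsilon)k_1$ of them. The expected cost is
$O((\E D+n)/\nu)$. The case $k_0<\varepsilon n/2$ is symmetric. In Steps 3 and 4 we
may therefore assume $k_0,k_1\ge\varepsilon n/2$. An overflow of $6\nu n$ items on
either store is then permitted.

\emph{Step 3: a window of balanced thresholds.} Call $i$ \emph{spread} at a tick if
every closed interval of length $4w$ inside $[2\nu,1-2\nu]$ contains $z^i_u$ for at
most $\nu n$ items $u\in V$. We claim that, with probability at least $0.98$, some
index is spread at every tick.

Fix the trace and a tick. By \eqref{eq:near}, items in such an interval have means
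in $[\nu,1-\nu]$. Two items with such means satisfy
\[
 \rho(u,v)=m_u(1-m_v)+m_v(1-m_u)-2\Cov(x(u),x(v))\ge\nu-2\Cov(x(u),x(v)).
\]
By \eqref{eq:cov}, at most $\nu^2n^2/2$ ordered pairs of such items, including the
diagonal, have $\rho(u,v)<\nu/2$.

On the event in Lemma~\ref{lem:fields}(c), two items in one interval satisfy
\begin{equation}\label{eq:collision}
 \bigl|y^0_u-y^0_v+s(\xi^i_u-\xi^i_v)\bigr|\le4w+2/N+10w\le16s\zeta .
\end{equation}
The vector $y^0$ is determined by the trace. If $\rho(u,v)\ge\nu/2$, the Gaussian
difference has variance at least $\nu$. Then \eqref{eq:collision} has probability
at most $32\zeta/\sqrt{2\pi\nu}\le\nu^2/4$. With probability at least $1/2$,
independently for each $i$, at most $\nu^2n^2/2$ of these pairs satisfy
\eqref{eq:collision}. For such an $i$, and on event (c), an interval contains at
most $\nu^2n^2$ ordered pairs, so $i$ is spread. A union bound over ticks proves
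the claim.

Let $i$ be spread. Write $n(\theta)=|\{u\in V:z^i_u>\theta\}|$ and
$\bar n=\sum_{u\in V}m_u$. Feasibility of the hidden path gives
$n-k_0\le\bar n\le k_1$. By \eqref{eq:near},
\[
 n(3\nu)\ge\bar n-4\nu n,\qquad n(1-3\nu)\le\bar n+4\nu n .
\]
Increase $\theta$ from $3\nu$ to $1-3\nu$ in steps of size at most $w$. Each step
lowers $n(\theta)$ by at most $\nu n$, so some $\theta_0$ satisfies
$|n(\theta_0)-\bar n|\le4\nu n$. Consequently,
\begin{equation}\label{eq:window}
 |n(\theta)-\bar n|\le5\nu n\qquad\text{whenever }|\theta-\theta_0|\le2w .
\end{equation}

\emph{Step 4: the attempt.} Work in stages. At the start of a stage, choose a spread
index $i$ and a point $\theta_0$ as above, giving up if no index is spread. Draw
$\theta$ uniformly from $[\theta_0-w,\theta_0+w]$. During the stage, store $1$ holds
the items with $z^i_u>\theta$. Start a new stage at the first tick at which the
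total movement of $z^i$ in the stage exceeds $\nu wn$, before serving that tick's
request.

Within a stage, at most $\nu n$ coordinates have changed by more than $w$. By
\eqref{eq:window}, the load of store $1$ stays within $6\nu n$ of the value
$\bar n$ from the start of the stage. Both enlarged capacities hold.

Stage boundaries do not depend on the drawn thresholds. Changes of stage cost at
most $4D/(\nu w)$ in total. Migration within stages costs at most $2\E D/w$ in
expectation. By \eqref{eq:service}, expected service cost is at most $2n/w$. Thus
the expected cost until finishing or giving up is $O_\varepsilon(\ell^9n)$. Take a
budget ten times this bound. In every case, with probability at least $1/2$ the
attempt finishes and uses at most $100/\nu^4$ hints.

\emph{Step 5: removing the hints.} Answer each hint with a fair coin, and give up if
the answers become inconsistent with every trace in the support. For a trace that
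needs at most $100/\nu^4$ hints, all answers are correct with probability at least
$2^{-100/\nu^4}$. Lemma~\ref{lem:restart} applies with $B=O_\varepsilon(\ell^9)$ and
$p_0=2^{-1-100/\nu^4}$.
\end{proof}

\subsection{Many stores and cut requests}
\begin{theorem}[Cut requests]\label{thm:many}
Let $\varepsilon\in(0,1]$, and let there be $q$ stores of capacity $k$, with
$q\le n\le qk$. There is a randomized policy for cut requests that is
$O_\varepsilon(\log^8n)$-competitive with augmentation $2+\varepsilon$.
\end{theorem}
\begin{proof}
We again construct attempts, with $\F_t$ generated by the requests alone. Put
$z^i=R(y^i)$. Draw independent uniform shifts $\theta_i\in[0,w)$, and give item $u$
the label
\[
 \bigl(\lfloor(z^i_u+\theta_i)/w\rfloor\bigr)_{1\le i\le h}.
\]
Items with equal labels form a \emph{cell}. Every cell will be kept on one store.

\emph{Cells are small.} On the event in Lemma~\ref{lem:fields}(c), two items of a
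cell satisfy $|\xi^i_u-\xi^i_v|\le13\zeta$ for all $i$. If $\rho(u,v)\ge\nu$, these
inequalities hold independently, each with probability at most
$26\zeta/\sqrt{4\pi\nu}\le1/2$. By the choice of $h$, with probability at least
$0.98$ all cells have diameter below $\nu$ at all ticks. For an item $u$ of such a
cell $S$, the hidden capacity constraint gives
$\sum_{v\in S}(1-\rho(u,v))\le k$. Hence
$|S|\le k/(1-\nu)\le(1+\varepsilon/2)k$. The attempt gives up if a cell is larger.

\emph{Cells rarely split a request.} At every request, $y^i$ is $\kappa$-Lipschitz
up to $2\delta$ for the current metric. Lemma~\ref{lem:gaps} gives
$|z^i_u-z^i_v|\le\kappa\rho_t(u,v)$. For $u,v$ in a group $G$, the distance
$\rho_t(u,v)$ is at most the conditional probability that $x_t$ splits $G$. Over
the shifts, $G$ therefore meets several cells with probability at most $h\kappa/w$
times that conditional probability. Expected service cost is at most
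$h\kappa n/w=O_\varepsilon(\ell^2n)$.

\emph{Cells can be packed with few moves.} By Lemmas~\ref{lem:fields}(b)
and~\ref{lem:gaps}, the expected number of label changes is at most the expected
combined movement of the $y^i$ divided by $w$. This is $O_\varepsilon(\ell^8n)$.

Initially put each cell in turn on a least loaded store, so that all loads are at
most $(2+\varepsilon/2)k$. At a tick, assign each new cell to any store, and send
each relabeled item to its cell's store. Then, while some load exceeds
$(2+\varepsilon)k$, move one cell from that store to a store of load at most $k$.
Only the resulting placement is implemented.

Use the potential $\sum_j\bigl(\mathrm{load}_j-(2+\varepsilon/2)k\bigr)_+$. A label
change raises it by at most one. Moving a cell $S$ lowers it by at least
$\min\{|S|,\varepsilon k/2\}\ge\varepsilon|S|/3$, because the receiving store still
contributes zero. Total migration is therefore at most $1+3/\varepsilon$ times the
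number of label changes.

The expected cost is $O_\varepsilon(\ell^8n)$. With a budget ten times this bound,
the attempt finishes with probability at least $1/2$. Apply
Lemma~\ref{lem:restart}.
\end{proof}

\subsection{Graph partitioning and a lower bound}
In the model of \cite{avin}, each request is a pair of items and costs one if they
are on different stores. Migration costs $\alpha\ge1$ per item and takes place
after the request is paid.

\begin{corollary}[Dynamic balanced graph partitioning]\label{cor:graph}
For every $\alpha\ge1$ and $\varepsilon\in(0,1]$, this problem has a randomized
$O_\varepsilon(\log^8n)$-competitive policy with augmentation $2+\varepsilon$. For
two stores it has an $O_\varepsilon(\log^9n)$-competitive policy with augmentation
$1+\varepsilon$.
\end{corollary}
\begin{proof}
Divide all costs by $\alpha$. The requests become cut requests with values at most
one, and they are submodular when $q=2$. Serving a request just before a move,
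rather than just after it, adds at most the cost of that move. This at most doubles
the cost of the policies above. The offline optimum of \cite{avin} is no smaller
than ours, since an offline schedule can move in advance.
\end{proof}

\begin{proposition}[Limits for submodular requests]\label{prop:lower}
Let $n$ be even and $k_0=k_1=n/2$. With any augmentation, every randomized policy
for submodular requests has ratio $\Omega(\log n)$, and every deterministic policy
has ratio $\Omega(n)$.
\end{proposition}
\begin{proof}
Order $n/2$ of the items. Give infinite cost to every placement in which those of
them on store $1$ do not form an initial segment. Any function on this chain,
extended by infinity, is submodular. Requests ignore the other items, which an
offline schedule can use to stay balanced while at most doubling its movement. The
problem thus contains metrical task systems on a path with $M=n/2+1$ points. On
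every $M$-point metric, that problem has randomized ratio $\Omega(\log M)$
\cite{bcr} and deterministic ratio $2M-1$ \cite{bls}, even with an additive
constant.
\end{proof}

\section{Practical use and limitations}\label{sec:limits}
For a prefix store, Theorem~\ref{thm:two} allows position-dependent rewards, storage
rent, changing prerequisites and two full tiers in one objective.
Theorem~\ref{thm:many} covers the sharding of blocks across many workers when reuse
requires a prefix to be on one worker. The block universe is fixed in advance,
blocks have equal size, and every migration costs the same. Replication, transfer
delays and queueing are outside the model.

The policies are obtained by minimax and compactness. They are not efficient
algorithms, and no experiments are reported. The constants are very large in
$1/\varepsilon$. General requests are seen before they are served, although
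Corollary~\ref{cor:graph} does not need this.

Several questions remain open. The upper and lower bounds for submodular requests
differ in the exponent of $\log n$. For many stores we do not reach augmentation
$1+\varepsilon$, or a ratio that depends on $k$ alone. We prove no upper bound
without augmentation.

\section{Conclusion}
Once capacities bind, a fractional placement no longer describes a good policy. The
probabilities that the offline optimum separates pairs of items carry the missing
information. Two entropies bound the cost of following those probabilities, and
slowly moving Gaussian fields turn them into balanced placements. With the stated
augmentations, this gives polylogarithmic randomized ratios for submodular requests
on two stores and for cut requests on many stores.

\end{document}
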